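# Finite Sample Analysis of Double/Debiased Machine Learning Conditional on Almost All of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single sample split gives inference that is valid conditionally on the training data, but it is inefficient. Cross-fitting is efficient, but it is not conditionally valid. We show that a randomized, data-dependent split can have both properties. For any distribution and any prespecified feature map of bounded norm, in any dimension, the split releases $n-o(n)$ of the $n$ observations. It also returns a slightly noised mean of the features over nearly the whole sample, and this mean is independent of the released observations up to total variation $O(n^{-3})$. For double/debiased machine learning (DML) with bounded scores, this yields a finite-sample Gaussian approximation conditional on the released data, for any target and any nuisance estimates chosen from them. If the drift is negligible and the pilot and final scores are accurate enough, the estimator has the usual DML variance, even when the target is selected among $d=o(n/\log^5 n)$ candidates. For $d$ means of independent binary variables, with $d$ in the same range, withholding about $\sqrt{nd}$ observations is necessary and sufficient, up to logarithmic factors.

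**Contents.** 1. Introduction · 2. Problem Setup · 3. Finite Sample Learning Guarantees · 4. Conclusion · A. Proof

## 1. Introduction

In the finite-sample Gaussian approximations for DML of Chernozhukov et al. (2023) and Jung (2023), the error bound depends on the nuisance estimates that were actually obtained. One would like to read such a bound as holding conditionally on those estimates. Practice calls for this reading, because analysts inspect their fits, change their learners, and decide which effects to report.

For cross-fitting, the conditional statement is false (Example 1). For a single split it is true, but $m$ held-out observations give variance $\sigma_0^2/m$ instead of $\sigma_0^2/n$. It seems that an analyst who has seen almost all of the data has almost nothing left for inference.

This paper shows that the trade-off comes from choosing the split independently of the data. We withhold each observation with a small probability that depends on its features through a secret Gaussian vector. We prove the following.

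- **Independence.** The released observations are nearly independent of a noisy feature mean computed from nearly all $n$ observations, including the released ones (Theorem 1). The features must be bounded and fixed in advance. The bound depends on neither the distribution nor the dimension.
- **Conditional inference.** The analyst may do anything with the released data. For bounded scores, the estimator is approximately Gaussian given those data, up to its realized drift (Theorems 2 and 3). No cross-fitting is used.
- **Efficiency.** Learning guarantees that hold with high enough probability transfer to the released data (Theorem 4). With accurate scores and negligible drift, the estimator has the usual DML variance (Corollary 1).
- **Optimality.** For $d$ means of independent binary variables, no rule can do this while withholding fewer observations, up to logarithmic factors (Theorem 5).

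The price is that the released data are blurred along the features, at a scale somewhat larger than $n^{-1/2}$. The split holds out directions of the model instead of a fixed fraction of the sample.

### 1.1. Related Works

The theory of cross-fitting (Chernozhukov et al., 2018; Quintas-Martinez, 2022; Fava, 2026; Velez, 2026) concerns the unconditional law of the estimator. Ordinary splitting (Cox, 1975; Rinaldo et al., 2019) is conditional and distribution-free, but it evaluates the score only on held-out observations.

The closest work splits information by adding noise (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025; Dharamshi et al., 2025). Those decompositions are exact in specified parametric families. Outside such families, the guarantees rest on central limit theorems and restrict the selection rule. Theorem 1 is a distribution-free counterpart in which the analyst receives unaltered observations and is not restricted. We know of no earlier result of this kind. The reusable holdout (Dwork et al., 2015) is distribution-free, but it gives access to the holdout only through noisy queries. Wager et al. (2016) observed that, in randomized experiments with Gaussian designs, an analyst may safely search over data centered within each arm. Hidden offsets are also used for blind analysis in physics (Klein and Roodman, 2005).

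Several ingredients are borrowed. Tilting by rejection sampling appears in Fithian and Hastie (2014). Our estimator has the control-variate form used in prediction-powered inference (Angelopoulos et al., 2023). The proof of Theorem 1 uses the Stein equation of an infinitely divisible law (see Arras and Houdré, 2019) and a de Bruijn-type identity (Stam, 1959). The prior in Theorem 5 is the one used in fingerprinting arguments (Bun et al., 2017).

## 2. Problem Setup

### 2.1. Notations

The sample $\mathcal D=\{V_i\}_{i=1}^n$ is i.i.d. from $P_0$ on a standard Borel space. We write $P_0f$ and $\mathbb V[f]$ for the mean and variance of $f(V)$ with $f$ held fixed, and $\|f\|$ for its $L_2(P_0)$ norm. The average over a subsample $\mathcal S$ is $\mathbb E_{\mathcal S}[f]$. The Euclidean norm is $|\cdot|$, the total variation distance is $\mathrm{TV}$, and $\Phi$ is the standard normal distribution function. The letters $C,c$ denote positive universal constants, and $x_n\ll y_n$ means $x_n/y_n\to0$.

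### 2.2. Setup

The split uses a feature map $g$, a validation size $m$, a tilt strength $\kappa$, and a margin $\lambda$. Anything independent of $\mathcal D$ and of the split, such as a pilot sample or the analyst's random seed, is held fixed by conditioning.

**Assumption 1 (Bounded Features).** *The map $g$ takes values in $\mathbb R^d$, does not depend on $\mathcal D$, and satisfies $|g|\le1$. The tuning parameters satisfy $1\le m\le n/4$, $\kappa,\lambda\ge1$, and $\kappa\lambda\le\sqrt n/4$.*

Put $\tau:=\kappa/\sqrt n$ and $\nu:=n-m-\lambda\sqrt n$. Then $\nu\ge n/2$.

**Definition 1 (Tilted Split).**

1. *Let $\mathcal D_{\rm val}$ be the last $m$ observations.*
2. *Independently draw $N\sim\mathrm{Poisson}(\nu)$ and $\xi,\zeta\sim\mathcal N(0,I_d)$. Put $\bar N:=\min(N,n-m)$.*
3. *For $i\le\bar N$, independently release $V_i$ with probability*
$$r_\xi(V_i):=\exp\big[\tau\min\{0,\ \xi^\top g(V_i)-\lambda\}\big].\tag{1}$$
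*The training set $\mathcal T$ is the list of released observations, without their indices.*
4. *Compute the summary*
$$\bar g:=\frac1\nu\Big\{\sum_{i\le\bar N}g(V_i)+\frac{\zeta-\xi}{\tau}\Big\}.\tag{2}$$

The analyst sees only $\mathcal T$. As in Jung (2023), a target is a parameter $\psi_0=P_0\varphi(\cdot;\eta_0)$ with a linear score $\phi(V;\eta,\psi)=\varphi(V;\eta)-\psi$.

**Assumption 2 (Bounded Linear Score).** *The analyst chooses a target $\psi_0$, a nuisance estimate $\hat\eta$, and a vector $a\in\mathbb R^d$ as measurable functions of $\mathcal T$. The functions $\hat\varphi:=\varphi(\cdot;\hat\eta)$ and $h:=a^\top g$ are bounded in absolute value by $B$.*

The *drift* is $b:=P_0\hat\varphi-\psi_0$. For the orthogonal scores used in DML, it is of second order in the nuisance errors.

**Definition 2 (Tilted-Split Estimator and its Confidence Interval).** *The estimator is*
$$\hat\psi:=a^\top\bar g+\mathbb E_{\mathcal D_{\rm val}}[\hat\varphi-h].$$
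*Its nominal variance is $\sigma^2/n$, where*
$$\sigma^2:=\frac n\nu P_0h^2+\frac{2n^2|a|^2}{\nu^2\kappa^2}+\frac nm\mathbb V[\hat\varphi-h].\tag{3}$$
*Let $\hat\sigma^2$ be (3) with $P_0$ replaced by the empirical distribution of $\mathcal D_{\rm val}$. The confidence interval is $\mathrm{CI}:=[\hat\psi\pm q_\alpha\hat\sigma/\sqrt n]$, where $q_\alpha:=\Phi^{-1}(1-\alpha/2)$.*

The first example shows why a new split is needed. The second shows how to choose $g$.

**Example 1. Cross-fitting is not conditionally valid.** Let $X\sim\mathrm{Bernoulli}(1/2)$, and let $Y$ be bounded and nondegenerate given $X=1$. The orthogonal score for $\psi_0=\mathbb E[Y\mid X=1]$ has $\varphi(V;\mu)=\mu+2X(Y-\mu)$. Use a fixed number $L$ of equal folds, and let $\hat\mu_\ell$ be the mean treated outcome outside fold $\ell$. The drift is zero, and the nuisance error is $O_P(n^{-1/2})$.

Both the cross-fit estimator and $L^{-1}\sum_\ell\hat\mu_\ell$ equal $\psi_0+\mathbb E_{\mathcal D}[2X(Y-\psi_0)]+O_P(1/n)$. Given the fits, the standardized estimator is therefore asymptotically a point mass. Its conditional Kolmogorov distance from $\Phi$ is at least $1/2-o_P(1)$.

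**Example 2. Many candidate targets.** Let $\psi_{0,1},\dots,\psi_{0,d}$ be candidate targets. They may be effects on different outcomes, identified by covariate adjustment, the g-formula, or front-door adjustment. Write $\phi_{0,j}=\varphi_{0,j}-\psi_{0,j}$ for the true scores and $\sigma_{0,j}:=\|\phi_{0,j}\|$. Let $\tilde\phi_j$ be estimates of $\phi_{0,j}$ from an independent pilot sample, bounded by $B$. Take
$$g:=(\tilde\phi_1,\dots,\tilde\phi_d)/(B\sqrt d).$$
An analyst who selects target $\hat\jmath$ takes $a$ to be $B\sqrt d$ times the $\hat\jmath$-th basis vector, so that $h=\tilde\phi_{\hat\jmath}$.

## 3. Finite Sample Learning Guarantees

Our main result says that, given $\mathcal T$, the summary behaves as if it came from a fresh sample. Let $Q$ be the law of
$$\frac1\nu\Big\{\sum_{i\le N'}g(V_i')+\frac{\sqrt2\,\zeta'}{\tau}\Big\},$$
where $N'\sim\mathrm{Poisson}(\nu)$, $V_i'\sim P_0$, and $\zeta'\sim\mathcal N(0,I_d)$ are independent. Let $\delta(\mathcal T)$ be the total variation distance between $Q$ and the conditional law of $\bar g$ given $\mathcal T$.

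**Theorem 1 (Finite-Sample Independence).** *Suppose Assumption 1 holds. For every $P_0$ and every $d$,*
$$\mathbb E[\delta(\mathcal T)]\le\delta_n:=ne^{-\lambda^2/4}+C\sqrt n\,\exp\{-c(n/\kappa^2)^{1/5}\}.\tag{4}$$
*The number of withheld observations satisfies*
$$\{\mathbb E(n-|\mathcal T|)^2\}^{1/2}\le m+5\kappa\lambda\sqrt n.\tag{5}$$

With $\lambda=4\sqrt{\log n}$, $\kappa^2\ll n/\log^5n$, and $m\ll n$, we get $\delta_n=O(n^{-3})$ and $|\mathcal T|=n-o_P(n)$. A larger constant in $\lambda$ gives any other polynomial rate.

The following heuristic explains the construction. Ignore the minimum in (1) and the cap on $N$. Multiplying the intensity $\nu P_0$ by $e^{u^\top g}$, and shifting the mean of $\xi$ by $-u/\tau$, leaves the law of $\mathcal T$ unchanged. The statistic $\sum_ig(V_i)-\xi/\tau$ is complete and sufficient for $u$, so the theorem of Basu (1955) suggests independence. This is not a proof, because the minimum is needed and completeness is not stable under small errors. The proof supplies a stability estimate that is free of the dimension.

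We next give the conditional version of the Gaussian approximation.

**Theorem 2 (Finite-Sample Conditional Gaussian Approximation).** *Suppose Assumptions 1 and 2 hold and $\sigma>0$. Let $\beta:=B\sqrt n/(m\sigma)$. Almost surely,*
$$\sup_x\Big|P\Big(\frac{\sqrt n}{\sigma}(\hat\psi-\psi_0)\le x\ \Big|\ \mathcal T\Big)-\Phi(x)\Big|\le\Delta:=\frac{\sqrt n\,|b|}{\sigma\sqrt{2\pi}}+3\beta+\delta(\mathcal T).\tag{6}$$

By Markov's inequality, $\delta(\mathcal T)\le\delta_n/\epsilon$ with probability at least $1-\epsilon$. This event does not depend on the analyst's rule. The learner need not be stable or consistent, and it may interpolate $\mathcal T$. It enters (6) only through $b$, $\sigma$, and the bound $B$.

The variance can also be estimated conditionally.

**Theorem 3 (Variance Estimation).** *Under the conditions of Theorem 2, almost surely,*
$$\mathbb E\big[\,|\hat\sigma^2/\sigma^2-1|\ \big|\ \mathcal T\big]\le7\beta,\qquad\big|P(\psi_0\in\mathrm{CI}\mid\mathcal T)-(1-\alpha)\big|\le2\Delta+6\sqrt\beta.$$

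The set $\mathcal T$ is not an i.i.d. sample from $P_0$, so we must check that it is still useful for learning. Let $\mathcal T_{1:n_0}$ denote its first $n_0$ entries.

**Theorem 4 (Finite-Sample Learning Guarantee).** *Suppose Assumption 1 holds. For every integer $n_0\le n$, every measurable set $\mathcal B$ of $n_0$-tuples, and every $0<u\le\lambda$,*
$$P\big(|\mathcal T|\ge n_0,\ \mathcal T_{1:n_0}\in\mathcal B\big)\le e^{2\kappa^2u^2}\sqrt{P_0^{n_0}(\mathcal B)}+\sqrt2\,e^{-u^2/4}.$$

Take $\mathcal B$ to be the set on which a learning guarantee fails. Suppose it has probability $e^{-x}$ under i.i.d. sampling, with $x\gg\kappa^2$, and suppose $\lambda\to\infty$. Then the guarantee fails on $\mathcal T_{1:n_0}$ with vanishing probability.

**Corollary 1 (Efficiency).** *Consider Example 2 as $n\to\infty$, where $P_0$ and $d$ may vary, $B$ is fixed, and $\min_j\sigma_{0,j}$ is bounded away from zero. Take*
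$$\lambda=4\sqrt{\log n},\qquad d\ll\kappa^2\ll n/\log^5n,\qquad\sqrt n\ll m\ll n.$$
*Suppose Assumption 2 holds and*
$$\|\tilde\phi_{\hat\jmath}-\phi_{0,\hat\jmath}\|+\|\hat\varphi-\varphi_{0,\hat\jmath}\|=o_P(\sqrt{m/n}),\qquad b=o_P(n^{-1/2}).\tag{7}$$
*Then, in probability, $|\mathcal T|/n\to1$, the conditional coverage of $\mathrm{CI}$ tends to $1-\alpha$, and*
$$\sup_x\Big|P\Big(\frac{\sqrt n}{\sigma_{0,\hat\jmath}}(\hat\psi-\psi_{0,\hat\jmath})\le x\ \Big|\ \mathcal T,\ \text{pilot}\Big)-\Phi(x)\Big|\to0.$$

When the score is the efficient influence function, $\sigma_{0,\hat\jmath}^2$ is the semiparametric efficiency bound. A pilot of size $o(n)$ does not change the total sample size to first order.

To illustrate (7), fix $P_0$ and $d$. Suppose that, on $n_0$ i.i.d. observations, the learners estimate $\varphi_{0,j}$ and $\phi_{0,j}$ at rate $O_P(n_0^{-1/4})$ with drift $o_P(n_0^{-1/2})$. Take $n^{2/3}\ll m\ll n$ and a pilot of size $m$, and fit the final nuisances on $\mathcal T_{1:n_0}$ with $n_0=n-\lceil\sqrt{nm}\rceil$. By (5) and Theorem 4, condition (7) holds if $\kappa\to\infty$ slowly enough.

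Finally, we ask how many observations must be withheld. We study the simplest case, in which there are no nuisance functions to learn. Let $V\in\{-1,1\}^d$ have independent coordinates with mean vector $\theta$, and let $\theta$ be uniform on $[-1,1]^d$. The Bayes risk per coordinate is $R_n:=2/\{3(n+2)\}$. To first order, this is the average efficiency bound $2/(3n)$.

A *rule* is any randomized function of $\mathcal D$ that releases a subsample $\mathcal T$ and returns an estimate $\hat\theta$. Define its excess risk and its conditional bias by
$$\mathrm{Exc}(\hat\theta):=\frac1d\mathbb E|\hat\theta-\theta|^2-R_n,\qquad\mathrm{Bias}^2:=\frac1d\mathbb E\big|\mathbb E[\hat\theta\mid\theta,\mathcal T]-\theta\big|^2.$$

**Theorem 5 (Number of Withheld Observations).** *Consider rules with $\mathbb E(n-|\mathcal T|)^2\le k^2$, where $1\le k\le n/3$.*

*(a) Every such rule satisfies*
$$n\{\mathrm{Exc}(\hat\theta)+\mathrm{Bias}^2\}\ge c\min\Big\{1,\ \frac{nd}{k^2\log(2n)}\Big\}.$$

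*(b) If $d\ll n/\log^5n$ and $k\gg\sqrt{nd\log n}$, then for large $n$ a tilted split gives such a rule, with $n\{\mathrm{Exc}(\hat\theta)+\mathrm{Bias}^2\}\to0$.*

Blurring the released data is also unavoidable. We show in Section A.5 that if $\mathrm{Bias}=0$, then every estimator $\tilde\theta$ computed from $\mathcal T$ with finite risk satisfies
$$\mathrm{Exc}(\hat\theta)\,\mathrm{Exc}(\tilde\theta)\ge R_n^2.\tag{8}$$

## 4. Conclusion

A data-dependent split lets an analyst see almost all of the observations and still obtain conditionally valid inference. Under the conditions of Corollary 1, that inference is as precise as cross-fitting. Theorem 1 does not involve DML, and it applies to any procedure based on means of prespecified bounded features.

The method does not remove the drift. Efficiency requires the final score to be close to a linear combination of features fixed before the analyst looks at the data. We have not optimized the constants in (4), and a logarithmic gap remains in Theorem 5. We also leave open the smallest validation size $m$ that suffices when the scores must be learned.

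---

# Supplement

## A. Proof

### A.1. Proof of Theorem 1

Extend $V_1,\dots,V_{n-m}$ to an infinite i.i.d. sequence independent of $\mathcal D_{\rm val}$. The *Poisson version* of Definition 1 uses $N$ in place of $\bar N$. By the Poisson tail bound $P(N\ge\nu+x)\le e^{-x^2/\{2(\nu+x)\}}$, the two versions agree except with probability at most $e^{-\lambda^2/2}$.

**The size bound.** Let $N_{\rm rej}$ count the rejected points in the Poisson version. In the actual split,
$$n-|\mathcal T|\le m+(n-m-N)_++N_{\rm rej}.$$
The second term has $L_2$ norm at most $\lambda\sqrt n+\sqrt\nu\le2\lambda\sqrt n$. Also,
$$1-r_\xi\le\tau(\lambda+|\xi^\top g|).\tag{A.1}$$
Given $\xi$, the count $N_{\rm rej}$ is Poisson, and by (A.1) its mean has $L_2$ norm at most $2\kappa\lambda\sqrt n$. So $N_{\rm rej}$ has $L_2$ norm at most $2\kappa\lambda\sqrt n+1$, which proves (5).

**Notation for (4).** Until the last step we work with the Poisson version. Put
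$$S:=\sum_{i\le N}g(V_i)-\xi/\tau,\qquad X_t:=S+\sqrt t\,\zeta,\qquad t_0:=\tau^{-2},$$
so that $\nu\bar g=X_{t_0}$. Let $p_t$ be the density of $X_t$ given $\mathcal T$, and let $q_t$ be its unconditional density. The unconditional law of $\bar g$ is $Q$.

We first show that $p_t$ nearly solves an equation that $q_t$ solves exactly.

**Lemma A.1.** *For $t\ge1$,*
$$(t+t_0)\nabla p_t(x)=-x\,p_t(x)+\nu P_0[g\,p_t(x-g)]+\mathcal E_t(x),\tag{A.2}$$
*where $K_t:=\int|\mathcal E_t|^2/p_t$ satisfies $\mathbb E K_t\le10\nu^2\Phi(-\lambda)$. The density $q_t$ satisfies (A.2) with $\mathcal E_t=0$.*

*Proof of Lemma A.1.* Given $\xi$, the released and rejected points form independent Poisson processes with intensities $\nu r_\xi P_0$ and $\nu(1-r_\xi)P_0$. Hence the density of $\xi$ given $\mathcal T$ is
$$\varpi(\xi)\propto\exp\Big\{-\frac{|\xi|^2}2+\sum_{v\in\mathcal T}\log r_\xi(v)-\nu P_0r_\xi\Big\}.$$
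The characteristic function of $S$ given $(\mathcal T,\xi)$ is
$$M(\xi,\omega)=\exp\Big\{i\omega^\top\Big(\sum_{\mathcal T}g-\frac\xi\tau\Big)+\nu P_0\big[(1-r_\xi)(e^{i\omega^\top g}-1)\big]\Big\}.$$

Let $J_\xi(v):=\mathbb 1\{\xi^\top g(v)\ge\lambda\}$. The function $r_\xi(v)$ is Lipschitz in $\xi$. Off a hyperplane, $\nabla_\xi r_\xi=\tau g(r_\xi-J_\xi)$ and $\nabla_\xi\log r_\xi=\tau g(1-J_\xi)$. Therefore, for almost every $\xi$,
$$-i\nabla_\omega\log M=\sum_{\mathcal T}g-\frac\xi\tau+\nu P_0\big[g(1-r_\xi)e^{i\omega^\top g}\big],$$
$$\frac1\tau\nabla_\xi\log(\varpi M)=\sum_{\mathcal T}g(1-J_\xi)-\frac\xi\tau-it_0\omega-\nu P_0\big[g(r_\xi-J_\xi)e^{i\omega^\top g}\big].$$
When we subtract the second line from the first, the terms $\xi/\tau$ and the terms containing $r_\xi$ cancel. The difference is
$$it_0\omega+\nu P_0[ge^{i\omega^\top g}]+\sum_{\mathcal T}gJ_\xi-\nu P_0[gJ_\xi e^{i\omega^\top g}].$$

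Multiply by $\varpi M$ and integrate over $\xi$. The function $\varpi M$ is locally Lipschitz, and both it and its gradient have Gaussian tails. So $\int\nabla_\xi(\varpi M)\,d\xi=0$. With $F(\omega):=\mathbb E[e^{i\omega^\top S}\mid\mathcal T]$, we obtain
$$-i\nabla F=\big(it_0\omega+\nu P_0[ge^{i\omega^\top g}]\big)F+\mathbb E\Big[\Big(\sum_{\mathcal T}gJ_\xi-\nu P_0[gJ_\xi e^{i\omega^\top g}]\Big)e^{i\omega^\top S}\ \Big|\ \mathcal T\Big].$$
The characteristic function of $p_t$ is $F(\omega)e^{-t|\omega|^2/2}$. Fourier inversion gives (A.2) with
$$\mathcal E_t(x)=\mathbb E\Big[\mathsf n_t(x-S)\sum_{\mathcal T}gJ_\xi-\nu P_0\big[gJ_\xi\,\mathsf n_t(x-S-g)\big]\ \Big|\ \mathcal T\Big],$$
where $\mathsf n_t$ is the $\mathcal N(0,tI_d)$ density.

The ratio $(\mathcal E_t/p_t)(X_t)$ is the conditional expectation, given $(\mathcal T,X_t)$, of
$$\sum_{\mathcal T}gJ_\xi-\nu P_0\big[gJ_\xi\exp\{g^\top\zeta/\sqrt t-|g|^2/(2t)\}\big].$$
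We have $\mathbb E[P_0J_\xi]\le\Phi(-\lambda)$. Given $\xi$, the count $\sum_{\mathcal T}J_\xi$ is Poisson with mean $\nu P_0J_\xi$. So the first term has second moment at most $2\nu^2\Phi(-\lambda)$. By Jensen's inequality, the second term has second moment at most $e^{1/t}\nu^2\Phi(-\lambda)$. Thus $\mathbb EK_t\le2(2+e)\nu^2\Phi(-\lambda)$.

The claim for $q_t$ follows by differentiating its characteristic function, which is
$$\exp\big\{\nu P_0[e^{i\omega^\top g}-1]-(t+t_0)|\omega|^2/2\big\}.\qquad\square$$

The nonlocal term in (A.2) carries the large factor $\nu$, so we cannot treat it as a perturbation. The next lemma shows that it has a favorable sign, up to a very small error. We use one classical inequality.

**Proposition A.1 ($L_2$ Markov Inequality; Hille et al., 1937).** *Every polynomial $T$ of degree at most $D$ satisfies $\|T'\|_{L_2[-1,1]}\le CD^2\|T\|_{L_2[-1,1]}$.*

**Lemma A.2.** *Let $t\ge1$, and let $p$ and $q$ be convolutions of two probability measures on $\mathbb R^d$ with $\mathsf n_t$. Put $\ell:=\log(p/q)$ and $w:=pq/(p+q)$. For $|y|\le1$, define*
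$$A_y(x):=w(x)\,y^\top\nabla\ell(x)\Big\{\frac{q(x-y)}{q(x)}-\frac{p(x-y)}{p(x)}\Big\}.$$
*Then $\int|A_y|\le C$ and $\int A_y\ge-Ce^{-ct^{1/5}}$.*

*Proof of Lemma A.2.* **Step 1: moments.** Write $p$ as the density of $X=S+\sqrt t\,\zeta$, and put $Z:=y^\top\zeta$. The map $z\mapsto p(x+zy)$ extends to an entire function, with
$$\frac{p(x+zy)}{p(x)}=\mathbb E\Big[\exp\Big\{-\frac{zZ}{\sqrt t}-\frac{z^2|y|^2}{2t}\Big\}\ \Big|\ X=x\Big].\tag{A.3}$$
By Jensen's inequality, $y^\top\nabla\log p$ has $L_4(p)$ norm at most $C$. So does $p(\cdot+uy)/p$ for real $|u|\le\sqrt t$. The same holds for $q$. Since $w\le\min(p,q)$, Hölder's inequality gives
$$\int_\Omega|A_y|\le C\Big(\int_\Omega w\Big)^{1/2}\quad\text{for every measurable }\Omega.\tag{A.4}$$
This proves the first claim. It also proves the second for bounded $t$, so we may assume that $t$ exceeds a large universal constant.

**Step 2: exceptional points.** Put $\Lambda:=t^{1/5}$ and $\rho:=\sqrt t/(8\sqrt\Lambda)=t^{2/5}/8$. Let $\langle\cdot\rangle$ denote the average over $u\in[-\rho/4,\rho/4]$. By translation invariance,
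$$\int A_y=\int\langle A_y(x+uy)\rangle\,dx.$$
Let $\Omega_p:=\{x:\mathbb E[e^{Z^2/4}\mid X=x]>e^\Lambda\}$. Define $\Omega_q$ in the same way, and put $\Omega:=\Omega_p\cup\Omega_q$.

Markov's inequality gives $\int_{\Omega_p}p\le\sqrt2e^{-\Lambda}$. By Cauchy–Schwarz and Step 1, $\int_{\Omega_p}p(x+uy)\,dx\le Ce^{-\Lambda/2}$ for $|u|\le\rho$, and likewise for $q$. Applying (A.4) to $\Omega+uy$ gives
$$\int_\Omega\langle|A_y(x+uy)|\rangle\,dx\le Ce^{-\Lambda/4}.\tag{A.5}$$

**Step 3: analyticity at the other points.** Fix $x\notin\Omega$ and a complex $z$ with $|z|\le\rho$. We use (A.3), the inequality $|Z|/\sqrt\Lambda\le1+Z^2/(4\Lambda)$, and Jensen's inequality. They give
$$\Big|\frac{p(x+zy)}{p(x)}-1\Big|\le e^{1/8+1/128}\,\mathbb E\big[e^{Z^2/(32\Lambda)}\mid X=x\big]-1\le e^{1/4+1/128}-1\le0.3.$$
The same holds for $q$. Hence $f(z):=\ell(x+zy)-\ell(x)$ is analytic, with $|f|\le1$, on $|z|\le\rho$.

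For real $|u|\le\rho/4$, the ratio $w(x+uy)/w(x)$ lies in $[0.7,1.3]$. The two ratios in the braces of $A_y(x+uy)$ lie in $[0.7/1.3,\ 1.3/0.7]$, and their logarithms differ by $f(u)-f(u-1)$. By the mean value theorem,
$$A_y(x+uy)=w(x)\,\vartheta(u)\,f'(u)\{f(u)-f(u-1)\},\qquad\vartheta(u)\in[1/3,3].$$
Put
$$G(u):=f(u)-f(u-1)-f'(u)=\int_0^1\{f'(u-s)-f'(u)\}\,ds.$$
Since $f'(f'+G)\ge(f'^2-G^2)/2$,
$$\langle A_y(x+uy)\rangle\ge w(x)\Big\{\frac16\langle f'^2\rangle-\frac32\langle G^2\rangle\Big\}.\tag{A.6}$$

**Step 4: comparing $G$ with $f'$.** Let $T$ be the Taylor polynomial of $f'$ at $0$ of degree $D:=\lfloor c_1\sqrt\rho\rfloor$, where $c_1$ is a small universal constant. On $[-\rho/2,\rho/2]$, Cauchy's estimates give
$$|f'-T|\le\rho^{-1}\sum_{j\ge D+2}j\,2^{1-j}=\rho^{-1}(D+3)2^{-D}\le2^{-D}.$$
By Proposition A.1, differentiation has norm at most $4CD^2/\rho\le4Cc_1^2$ on polynomials of degree at most $D$ in $L_2[-\rho/4,\rho/4]$. By Taylor's formula, for $0\le s\le1$ and $c_1$ small enough,
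$$\langle\{T(u-s)-T(u)\}^2\rangle^{1/2}\le(e^{4Cc_1^2}-1)\langle T^2\rangle^{1/2}\le\tfrac15\langle T^2\rangle^{1/2}.$$
It follows that $\langle G^2\rangle^{1/2}\le\frac15\langle f'^2\rangle^{1/2}+3\cdot2^{-D}$, and so
$$\langle G^2\rangle\le\tfrac2{25}\langle f'^2\rangle+18\cdot4^{-D}.$$
By (A.6), $\langle A_y(x+uy)\rangle\ge-27\cdot4^{-D}w(x)$ for every $x\notin\Omega$. Integrate over $x\notin\Omega$, use $D\ge ct^{1/5}$, and add (A.5). □

**Proof of (4).** Fix $\mathcal T$. Define $\ell$, $w$, and $A_y$ from $p_t$ and $q_t$, and put $I_t:=\int w|\nabla\ell|^2$. This is finite, because both densities have Fisher information at most $d/t$.

Divide (A.2) by $p_t$, and subtract the corresponding equation for $q_t$. Take the inner product with $w\nabla\ell$ and integrate. By Lemma A.2 and Cauchy–Schwarz,
$$(t+t_0)I_t=-\nu P_0\Big[\int A_{g}\Big]+\int w\,\nabla\ell^\top\frac{\mathcal E_t}{p_t}\le C\nu e^{-ct^{1/5}}+\sqrt{I_tK_t}.$$
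Since $\sqrt{I_tK_t}\le tI_t/2+K_t/(2t)$,
$$I_t\le\frac{C\nu e^{-ct^{1/5}}}t+\frac{K_t}{t^2}.\tag{A.7}$$

Both densities solve the heat equation. Direct differentiation therefore gives
$$\partial_tw-\tfrac12\operatorname{div}\nabla w=\frac{p_t^2q_t^2}{(p_t+q_t)^3}|\nabla\ell|^2\le\tfrac14w|\nabla\ell|^2.$$
The partial derivatives of $(p,q)\mapsto pq/(p+q)$ lie in $[0,1]$. So $\partial_tw$ and $\nabla w$ are integrable, locally uniformly in $t$, and the identity shows that $\operatorname{div}\nabla w$ is integrable too. Integrating over $x$ gives $\frac{d}{dt}\int w\le I_t/4$.

Next,
$$1-2\int w=\frac12\int\frac{(p_t-q_t)^2}{p_t+q_t}$$
lies between $\mathrm{TV}(p_t,q_t)^2$ and $\mathrm{TV}(p_t,q_t)$. As $t\to\infty$, the distance between any two fixed translates of $\mathsf n_t$ tends to zero. By dominated convergence, so does $\mathrm{TV}(p_t,q_t)$. Hence
$$\mathrm{TV}(p_{t_0},q_{t_0})^2\le\frac12\int_{t_0}^\infty I_t\,dt.$$
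Taking expectations and using (A.7) and Lemma A.1,
$$\mathbb E\,\mathrm{TV}(p_{t_0},q_{t_0})^2\le C\nu e^{-ct_0^{1/5}}+5\nu^2\tau^2\Phi(-\lambda).$$
Since $\tau\le1/4$ and $\Phi(-\lambda)\le e^{-\lambda^2/2}/2$, the square root of the last term is at most $0.4\,ne^{-\lambda^2/4}$.

Finally, $\mathbb E\delta(\mathcal T)$ is the total variation distance between the law of $(\mathcal T,\bar g)$ and the product of the law of $\mathcal T$ with $Q$. Passing from the Poisson version to the actual split changes it by at most $2e^{-\lambda^2/2}$. Assumption 1 forces $n\ge16$, and $t_0=n/\kappa^2$, so (4) follows. □

### A.2. Proof of Theorem 2

**Proposition A.2 (Berry–Esseen Inequality; Shevtsova, 2010).** *If $X_i$ are finitely many independent centered variables with $\sum_i\mathbb EX_i^2=1$, then*
$$\sup_x\Big|P\Big(\sum_iX_i\le x\Big)-\Phi(x)\Big|\le0.56\sum_i\mathbb E|X_i|^3.$$

Condition on $\mathcal T$. This fixes $\psi_0$, $\hat\varphi$, and $a$. The validation sample is independent of $(\mathcal T,\bar g)$. At a cost of $\delta(\mathcal T)$, we may therefore assume that $(\bar g,\mathcal D_{\rm val})\sim Q\otimes P_0^m$.

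Put $f:=\hat\varphi-h-P_0(\hat\varphi-h)$, so that $|f|\le4B$. Then
$$\hat\psi-\psi_0-b=\Big\{\frac1\nu\sum_{i\le N'}h(V_i')-P_0h\Big\}+\frac{\sqrt2\,a^\top\zeta'}{\nu\tau}+\mathbb E_{\mathcal D_{\rm val}}[f].$$
The three terms are independent and centered, and their variances sum to $\sigma^2/n$.

Write each of the first two terms as a sum of $M$ i.i.d. centered pieces. As $M\to\infty$, the sums of their third absolute moments tend to $P_0|h|^3/\nu^2$ and $0$, respectively. Since $m\le\nu$,
$$\frac{P_0|h|^3}{\nu^2}+\frac{P_0|f|^3}{m^2}\le\frac{4B}m\cdot\frac{\sigma^2}n.$$
Proposition A.2 bounds the Kolmogorov distance of the standardized sum from $\Phi$ by $0.56\cdot4\beta\le3\beta$. The shift by $\sqrt n\,b/\sigma$ adds at most $\sqrt n|b|/(\sigma\sqrt{2\pi})$. □

### A.3. Proof of Theorem 3

Given $\mathcal T$, the validation sample is i.i.d. from $P_0$. With $f$ as above,
$$\mathbb E\big[\,|\hat\sigma^2-\sigma^2|\ \big|\ \mathcal T\big]\le\frac n\nu\cdot\frac{B\|h\|}{\sqrt m}+\frac nm\Big(\frac{4B\|f\|}{\sqrt m}+\frac{\|f\|^2}m\Big).$$
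By (3), $\|h\|\le\sigma\sqrt{\nu/n}$ and $\|f\|\le\sigma\sqrt{m/n}$. Also $\|f\|\le2B$. The three terms are thus at most $\beta\sigma^2$, $4\beta\sigma^2$, and $2\beta\sigma^2$. This proves the first claim.

Let $u:=\sqrt{7\beta}$. The second claim is trivial if $u>1/2$. Otherwise, $|\hat\sigma/\sigma-1|\le u$ except with conditional probability at most $u$. On that event, the coverage event lies between the two events
$$\{\sqrt n\,|\hat\psi-\psi_0|/\sigma\le q_\alpha(1\pm u)\}.$$
By Theorem 2, their conditional probabilities are within $2\Delta$ of $2\Phi(q_\alpha(1\pm u))-1$. These numbers are within $u$ of $1-\alpha$, because $\sup_xx\Phi'(x)<1/4$. The total error is at most $2\Delta+2u\le2\Delta+6\sqrt\beta$. □

### A.4. Proof of Theorem 4 and Corollary 1

Continue the release step along an infinite i.i.d. sequence. Given $\xi$, the released points are i.i.d. from the law $P_\xi$ with density $r_\xi/P_0r_\xi$ relative to $P_0$. The probability in Theorem 4 is therefore at most $\mathbb E[P_\xi^{n_0}(\mathcal B)]$.

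Let $U:=\|\xi^\top g\|$. Jensen's inequality gives $\mathbb Ee^{U^2/4}\le\sqrt2$, so $P(U>u)\le\sqrt2e^{-u^2/4}$.

Suppose $U\le u\le\lambda$. By (A.1), $P_0r_\xi\ge1-2\tau\lambda\ge1/2$. Since $r_\xi$ is a $\tau$-Lipschitz function of $\xi^\top g$, we have $\mathbb V[r_\xi]\le\tau^2u^2$. Hence $\chi^2(P_\xi\,\|\,P_0)\le4\kappa^2u^2/n$, and Cauchy–Schwarz gives
$$P_\xi^{n_0}(\mathcal B)\le\sqrt{P_0^{n_0}(\mathcal B)}\,(1+4\kappa^2u^2/n)^{n_0/2}\le e^{2\kappa^2u^2}\sqrt{P_0^{n_0}(\mathcal B)}.$$
This proves Theorem 4.

For Corollary 1, Assumption 1 holds for large $n$, and $\nu/n\to1$. Theorem 1 gives $\delta_n\to0$ and $|\mathcal T|/n\to1$ in probability. In (3) we have $|a|^2=B^2d\ll\kappa^2$. Since $\varphi_{0,j}-\phi_{0,j}$ is constant, (7) gives $(n/m)\mathbb V[\hat\varphi-h]=o_P(1)$. It also gives $\|h\|-\sigma_{0,\hat\jmath}=o_P(1)$. Thus $\sigma/\sigma_{0,\hat\jmath}\to1$, $\beta\to0$, and $\Delta\to0$ in probability. Theorems 2 and 3 complete the proof. □

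### A.5. Proof of Theorem 5

**Part (a).** We may assume that $\hat\theta$ has finite risk. For a random vector $W$, write $\|W\|_2^2:=\mathbb E|W|^2$.

The posterior mean of $\theta$ is $\bar\theta=\sum_iV_i/(n+2)$, and each coordinate has posterior variance at most $1/(n+3)$. Put $e_0:=\bar\theta-\theta$ and $W:=\hat\theta-\bar\theta$. The vector $e_0$ is orthogonal to every square-integrable function of the data and of the rule's randomness. In particular, $\|e_0\|_2^2=dR_n$ and $\|W\|_2^2=d\,\mathrm{Exc}(\hat\theta)$.

Let $H$ be the set of withheld indices. Put
$$Y_H:=\sum_{i\in H}(V_i-\theta),\qquad X:=\frac{Y_H}{n+2}.$$
The vector $e_0-X=\{\sum_{v\in\mathcal T}(v-\theta)-2\theta\}/(n+2)$ is a function of $(\theta,\mathcal T)$. Therefore
$$\mathbb E[(\hat\theta-\theta)^\top(e_0-X)]\le\sqrt d\,\mathrm{Bias}\,\big(\sqrt{dR_n}+\|X\|_2\big).\tag{A.8}$$
Since $Y_H=\sum_{i\in H}(V_i-\bar\theta)+|H|e_0$,
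$$\mathbb E[e_0^\top X]=\frac{\mathbb E[\,|H|\,|e_0|^2]}{n+2}\le\frac{kd}{(n+2)(n+3)}\le\frac{dR_n}2.$$
So the left side of (A.8) is at least $dR_n/2-\|W\|_2\|X\|_2$. If $\mathrm{Bias}>\sqrt{R_n}/4$, part (a) is immediate. Otherwise,
$$\big(\sqrt{\mathrm{Exc}(\hat\theta)}+\mathrm{Bias}\big)\,\|X\|_2\ge\sqrt d\,R_n/4.\tag{A.9}$$

It remains to bound $\|X\|_2$. For a fixed nonempty index set $G$, Hoeffding's lemma gives $\mathbb E\exp\{|Y_G|^2/(4|G|)\}\le2^{d/2}$. Thus
$$\Xi:=2^{-d/2}\sum_{G\ne\emptyset}(2n)^{-|G|}\exp\{|Y_G|^2/(4|G|)\}$$
has mean at most one, and so $\mathbb E(\log_+\Xi)^2\le2$. For the random set $H$,
$$|Y_H|^2\le4|H|^2\log(2n)+2d|H|+4|H|\log_+\Xi.$$
Hence $(n+2)^2\|X\|_2^2\le4k^2\log(2n)+8kd$. By (A.9),
$$\mathrm{Exc}(\hat\theta)+\mathrm{Bias}^2\ge c\min\Big\{\frac1k,\ \frac d{k^2\log(2n)}\Big\}.$$
This implies part (a), because $k\le n$.

**Part (b).** Withhold $\lceil\sqrt n\rceil$ observations as a pilot, and let $\check\theta$ be their mean. Apply Definition 1 to the other $n'$ observations with $g(v)=(v-\check\theta)/(2\sqrt d)$, $m=1$, and $\lambda=4\sqrt{\log n}$. Choose $\kappa$ with $d\ll\kappa^2\ll n/\log^5n$ and $\kappa\sqrt{n\log n}\ll k$. By (5), the size constraint holds for large $n$. Put $\hat\theta:=\check\theta+2\sqrt d\,\bar g$.

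Condition on $\theta$ and the pilot. If $\bar g$ had law $Q$, then $\hat\theta_j$ would be unbiased, with variance
$$\frac{1-\theta_j^2+(\check\theta_j-\theta_j)^2}\nu+\frac{8dn'}{\nu^2\kappa^2}.$$
The expectation of this variance is $R_n+o(1/n)$.

The fourth moment of $\hat\theta_j-\theta_j$ is at most $C$, both under $Q$ and under the actual law. By Cauchy–Schwarz, the actual mean squared error therefore differs from that under $Q$ by $O(\sqrt{\delta_{n'}})$. Similarly, the squared conditional bias is at most $2\delta(\mathcal T)$ times the sum of the conditional second moment and the second moment under $Q$. Its expectation is therefore $O(\sqrt{\delta_{n'}})$. Averaging over the pilot does not increase the mean squared conditional bias. Since $\sqrt{\delta_{n'}}=O(n^{-3/2})$, part (b) follows.

**Proof of (8).** Let both estimators have finite risk, and suppose $\mathrm{Bias}=0$. Since $\tilde\theta-\theta$ is a function of $(\theta,\mathcal T)$,
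$$0=\mathbb E[(\hat\theta-\theta)^\top(\tilde\theta-\theta)]=dR_n+\mathbb E[(\hat\theta-\bar\theta)^\top(\tilde\theta-\bar\theta)].$$
Cauchy–Schwarz gives (8). □
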